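# Adaptive smoothing and the optimal deterministic oracle rate for eigenvalue minimization over a ball in simple Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baes showed that the largest eigenvalue of an affine map into a Euclidean Jordan algebra of rank $r$ can be minimized with error $\mathcal O(\sqrt{\ln r}/T)$, using $T$ applications of the linear part and of its adjoint. We improve this rate when the variable is measured in the Euclidean norm and only these applications are counted. For Hermitian matrices, our deterministic method has error $\mathcal O(\min\{T^{-1/2},\sqrt{\ln(1+r/T)}/T\})$, and an analogous bound holds in every Euclidean Jordan algebra. For each simple algebra of dimension $N$ and each $T\le (N-r)/4$, we prove that our bound is optimal, up to an absolute constant, among deterministic methods on a ball of dimension at least $2T+2$.

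## 1 Introduction

Euclidean Jordan algebras provide a common setting for linear, second-order cone and semidefinite optimization. Baes [Bae06] carried Nesterov's smoothing [Nes05, Nes07] into this setting by bounding the Hessian of $u\mapsto\operatorname{tr}(u^k)$. His result applies to the problem
$$\min_{x\in Q}\lambda_1(Ax-b),\qquad \|Ax\|_\infty\le L\|x\|\ \text{ for all }x\in\mathbb R^n. \tag{1}$$
Here $A$ maps $\mathbb R^n$ linearly into an algebra $\mathcal J$ of rank $r$, $\lambda_1$ is the largest eigenvalue, $\|\cdot\|_\infty$ is the spectral norm, and $\|\cdot\|$ is the Euclidean norm. The set $Q$ is compact and convex, with $0\in Q\subseteq\{\|x\|\le R\}$. After $T$ applications of $A$ and $A^*$, Baes obtains the error $\mathcal O(LR\sqrt{\ln r}/T)$. Rates of order $1/T$ were later proved for hyperbolic programming [Ren15] and for symmetric cone games [BLLV25].

The diagonal case $\mathcal J=\mathbb R^r$ is now known to be easier. Karmarkar, O'Carroll and Sidford [KOS26] reach the rate $T^{-3/2}$ there, up to logarithms, matching the lower bounds of [KS24, WF26]. For symmetric matrices, their Frobenius-norm bound [KOS25] gives $LRr/T^{3/2}$. This beats $LR/T$ only when $T$ is large enough to read all of $A$. In the other direction, the best lower bound that we know of for (1) has order $LR/T$ and comes from linear equations [Nem92]; see also [OX18]. A single smooth approximation of $\lambda_1$ must lose a factor of order $\ln r$ [SG25], but this does not constrain other methods. What, then, is the true dependence on the rank?

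We answer this question for simple algebras and deterministic methods. Let $\mathcal J$ have $p$ simple ideals, of ranks $r_j$ and dimensions $N_j$, and put
$$\ell:=\max_{1\le j\le p}\ \ln\Big(1+\min\Big\{r_j,\frac{N_j}{r_jT}\Big\}\Big). \tag{2}$$
Theorem 4.2 gives a deterministic method for (1) with error
$$\mathcal O\Big(LR\,\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt\ell}{T}+\frac{\ln p}{T^{3/2}}\Big\}\Big). \tag{3}$$
For $r\ge2$, this is never worse in order than Baes's bound. Theorem 5.1 shows that no deterministic method improves (3) by more than an absolute constant when $\mathcal J$ is simple of dimension $N$, $T\le(N-r)/4$, and $Q$ is a ball of dimension $n\ge2T+2$. Some such limit on $T$ is necessary, because $N$ applications of $A^*$ reveal $A$. For real, complex or quaternion Hermitian matrices, the optimal error under these conditions is as follows.

| Range of $T$ | Order of the optimal error, divided by $LR$ |
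|---|---|
| $T\le\ln r$ | $1/\sqrt T$ |
| $\ln r\le T\le r$ | $\sqrt{\ln(1+r/T)}\,/\,T$ |
| $r\le T$ | $\sqrt r\,/\,T^{3/2}$ |

Thus the factor $\sqrt{\ln r}$ is unavoidable for $\ln r\le T\le\sqrt r$, and it disappears when $T$ reaches $r$. Beyond that point the exponent of $T$ improves.

These are statements about oracle complexity. Our method solves auxiliary convex problems that are more expensive than a step of Baes's scheme, and we claim no gain in arithmetic cost. We do not treat non-Euclidean norms on $\mathbb R^n$ or lower bounds for randomized methods.

Section 2 introduces smoothings that change as directions of $A$ are revealed, and turns them into an algorithm. Section 3 collects the facts on Jordan algebras that we use. Section 4 proves the inequality that takes the place of Baes's Hessian bound, and deduces (3). Section 5 proves the lower bound, and Section 6 treats sums of norms. The letters $c$ and $C$ denote positive absolute constants.

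## 2 Adaptive smoothing in non-smooth convex optimization

Let $E_2$ be a Euclidean space with a second norm $\|\cdot\|_\infty$, and let $\varphi:E_2\to\mathbb R$ be sublinear with $\varphi\le\|\cdot\|_\infty$. We minimize $f(x):=\varphi(Ax-b)$ over $Q$, with $Q,L,R$ as in (1), and we write $f^*=f(x^*)$ for the minimum. A method knows all the data except $A$. One *call* submits a pair $(x,u)\in\mathbb R^n\times E_2$ and receives $(Ax,A^*u)$.

Fix an integer $T\ge1$. A multiset $\mathcal B=\{B_1,\dots,B_t\}$ in $E_2$ is *admissible* if $t\le T$ and
$$\Big\|\sum_{i=1}^t\xi_iB_i\Big\|_\infty\le\|\xi\|\quad\text{for all }\xi\in\mathbb R^t.$$
We write $\mathcal B+B$ for the multiset obtained by adding $B$.

**Definition 2.1** A *$T$-adaptive smoothing of $\varphi$ with defect $D$* is a family of differentiable convex functions $\Phi_{\mathcal B}:E_2\to\mathbb R$, indexed by the admissible multisets, such that $\varphi\le\Phi_{\mathcal B}\le\varphi+D$ and
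$$\Phi_{\mathcal B+B}(y+\xi B)\le\Phi_{\mathcal B}(y)+\xi\langle\Phi_{\mathcal B}'(y),B\rangle \tag{4}$$
whenever $\mathcal B+B$ is admissible, $y\in E_2$ and $|\xi|\le1$. ■

Inequality (4) has no quadratic term: the decrease of the smoothing pays for the curvature along $B$. The definition is related to the Burkholder functions of online learning [FRS18]. The principle that large curvature reveals useful information on $A$ comes from [KOS25].

By homogeneity, we assume $L=R=1$. Given $\mu>0$ and an orthonormal set $U\subset\mathbb R^n$ of at most $T$ vectors, the multiset $AU$ is admissible. We put
$$F_U(x):=\mu\,\Phi_{AU}\big((Ax-b)/\mu\big),\qquad\text{so that}\qquad f\le F_U\le f+\mu D.$$
Suppose that another such set $U^+$ extends $U$ by at most two vectors, and that $w$ lies in the span of the new vectors. Then
$$F_{U^+}(x+w)\le F_U(x)+\langle F_U'(x),w\rangle\quad\text{if }\|w\|\le\mu/2. \tag{5}$$
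Indeed, decompose $w=w_1+w_2$ along the new vectors and apply convexity to $x+w=\frac12(x+2w_1)+\frac12(x+2w_2)$. In each term, discard the unused vector by (4) with $\xi=0$, and then apply (4) to the other one.

The algorithm maintains a subspace $X$ on which $A$ is known, an orthonormal set $U\subset X$, and a point $x\in Q\cap X$. Initially $x=0$ and $X=\{0\}$.

**Algorithm 2.1 (a stage of length $k$)** Set $\eta:=16k^{-3/2}$, $\mu:=6\eta$ and $U:=\emptyset$. Repeat $k$ times, with $F:=F_U$:

1. Compute $F'(x)$ and enlarge $X$ to contain it. Let $P$ be the orthogonal projector onto $X$.
2. Find a minimizer $x^+$ of $z\mapsto F(2Pz-x)$ over $\{z\in Q:\|z-Pz\|\le\eta\}$.
3. Put $y:=2Px^+-x$ and $q:=x^+-Px^+$. Compute $g:=F'(y)$ and $s:=g-Pg$.
4. Add an orthonormal basis of $\operatorname{span}\{q,s\}$ to $U$, enlarge $X$ to contain it, and replace $x$ by $x^+$. ■

Step 2 uses $A$ only on $X$, so an iteration needs at most five calls.

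**Lemma 2.1** *Let $F^+$ be the function $F_U$ after step 4, and let $d:=F(x)-F^+(x^+)$. Then $d\ge0$, and some $\gamma\in\operatorname{span}\{q,s\}$ satisfies $\eta\|\gamma\|\le2d$ and*
$$F(z)\ge F(x)-2d+\langle\gamma,z\rangle\quad\text{for all }z\in Q.$$

**Proof** The point $x$ is feasible in step 2, so $a:=F(x)-F(y)\ge0$. Let $v:=s/\|s\|$, or $v:=0$ if $s=0$. We have
$$x^+=\tfrac12(x+2q+\eta v)+\tfrac12(y-\eta v).$$
Since $F'(x)$ is orthogonal to $q$ and $v$, convexity and (5) give $2F^+(x^+)\le F(x)+F(y)-\eta\|s\|$. Thus $2d\ge a+\eta\|s\|$.

The constraint $\|z-Pz\|\le\eta$ holds strictly at $z=x$. Hence there is a multiplier $\kappa\ge0$ with $\kappa(\eta-\|q\|)=0$ and
$$\langle Pg+\kappa q,z-x^+\rangle\ge0\quad\text{for all }z\in Q.$$
Taking $z=x$ gives $0\le\kappa\eta^2\le\frac12\langle g,x-y\rangle\le a/2$. For every $z\in Q$, we obtain
$$\begin{aligned}F(z)&\ge F(y)+\langle g,z-y\rangle\\&=F(y)+\langle s,z\rangle+\langle Pg,z-x^+\rangle+\tfrac12\langle g,x-y\rangle\\&\ge F(x)-a+\langle s-\kappa q,z\rangle.\end{aligned}$$
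The vector $\gamma:=s-\kappa q$ satisfies $\eta\|\gamma\|\le\eta\|s\|+a/2\le2d$. ■

**Theorem 2.1** *If $\varphi$ has a $T$-adaptive smoothing with defect $D$, then a deterministic method with at most $T$ calls finds $\hat x\in Q$ such that*
$$f(\hat x)-f^*\le C\,(1+D)\,LR\,T^{-3/2}.$$

**Proof** Consider a stage of length $k$ with $16\le k\le T/2$, and index its iterations by $i=0,\dots,k-1$. Put $\Delta_i:=F_i(x_i)-f^*-\mu D$, so that $\Delta_i-\Delta_{i+1}=d_i\ge0$ and $\Delta_0\le f(x_0)-f^*$.

The vectors $\gamma_i$ are mutually orthogonal. Therefore the numbers $\omega_i:=|\langle\gamma_i,x^*\rangle|/\|\gamma_i\|$, taken as $0$ if $\gamma_i=0$, satisfy $\sum_i\omega_i\le\sqrt k$. Lemma 2.1 at $z=x^*$ gives $\Delta_k\le\Delta_i\le2d_i(1+\omega_i/\eta)$. If $\Delta_k>0$, Jensen's inequality yields
$$\Delta_0\ge\sum_id_i\ge\frac{\Delta_k}{2}\cdot\frac{k}{1+1/(\eta\sqrt k)}=\frac{\Delta_k}2\cdot\frac{k}{1+k/16}\ge4\Delta_k.$$
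Whatever the sign of $\Delta_k$, it follows that
$$f(x_k)-f^*\le\tfrac14\big(f(x_0)-f^*\big)+96Dk^{-3/2}.$$

The initial error is at most $1$, which settles the case $T<160$. Otherwise, run stages of lengths $2^4,\dots,2^I$, where $I$ is the largest integer with $10\cdot2^I\le T$. They use at most $T$ calls. Let $\varepsilon_j$ be $2^{3j/2}$ times the error after the stage of length $2^j$, with $\varepsilon_3\le2^{9/2}$ for the initial point. Then $\varepsilon_j\le\varepsilon_{j-1}/\sqrt2+96D$, so $\varepsilon_I\le C(1+D)$. Finally, $2^I>T/20$. ■

## 3 Euclidean Jordan algebras

We refer to [FK94] for the following facts. The algebra $\mathcal J$ has unit $e$, cone of squares $\mathcal K_{\mathcal J}$, and scalar product $\langle u,v\rangle=\operatorname{tr}(uv)$ with norm $\|u\|$. We put $\|u\|_\infty:=\max_i|\lambda_i(u)|$ and $\|u\|_1:=\sum_i|\lambda_i(u)|$. The function $\lambda_1$ is the support function of
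$$K:=\{\rho\in\mathcal K_{\mathcal J}:\operatorname{tr}\rho=1\}.$$

An idempotent $e_0$ gives the orthogonal Peirce decomposition $\mathcal J=\mathcal J_1(e_0)\oplus\mathcal J_{1/2}(e_0)\oplus\mathcal J_0(e_0)$ into eigenspaces of $v\mapsto e_0v$. The elements of $\mathcal J_{1/2}(e_0)$ have trace zero, and their squares lie in the subalgebra $\mathcal J_1(e_0)\oplus\mathcal J_0(e_0)$.

If $\mathcal J$ is simple and $r\ge2$, there is an integer $a\ge1$ such that $N=r+ar(r-1)/2$, and $\dim\mathcal J_{1/2}(e_0)=ak(r-k)$ when $\operatorname{tr}e_0=k$. If moreover $r\ge4$, then $\mathcal J$ consists of the Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with $a=1,2,4$ respectively. We write $\mathbb S^\nu$ for the real symmetric matrices of order $\nu$.

**Lemma 3.1** *If $\mathcal J$ is simple, there are $\nu\le4N/r$ and a linear map $\pi:\mathcal J\to\mathbb S^\nu$ that preserves $\lambda_1$, and hence $\|\cdot\|_\infty$.*

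**Proof** For $r\ge4$, take the usual real representation, of order $ar$. For $r\le3$, let $\pi(u)$ be the operator $v\mapsto uv$, of order $N$. Its eigenvalues are among the numbers $(\lambda_i(u)+\lambda_j(u))/2$ and include every $\lambda_i(u)$. ■

Baes [Bae06, Corollary 4.2] proved that the convex function $E(u):=\ln\sum_i\exp\lambda_i(u)$ satisfies $\langle E''(u)h,h\rangle\le\|h\|_\infty^2$. This gives a first adaptive smoothing, from which Theorem 2.1 recovers his rate.

**Lemma 3.2** *On every $\mathcal J$, the function $\lambda_1$ has a $T$-adaptive smoothing with defect $\min\{3T,\sqrt{2T\ln r}\}$.*

**Proof** For $r=1$, the function $\lambda_1$ is linear. For $r\ge2$, the function $E_\tau(y):=\tau E(y/\tau)$ lies between $\lambda_1$ and $\lambda_1+\tau\ln r$. By Baes's bound, $E_\tau+(T-|\mathcal B|)/(2\tau)$ satisfies (4), and the best $\tau$ gives the defect $\sqrt{2T\ln r}$. Since $E_\tau$ is $1$-Lipschitz for $\|\cdot\|_\infty$, the family $E_\tau+2(T-|\mathcal B|)$ also satisfies (4). Take $\tau=T/\ln r$ in that family. ■

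**Lemma 3.3** *If $\lambda_1$ has a $T$-adaptive smoothing with defect $D$ on each of $p$ algebras, then it has one with defect $2D+2\ln p+\frac12$ on their direct sum.*

**Proof** We denote components by a superscript $j$. If $\mathcal B$ is admissible, so is each $\mathcal B^j$. Define
$$\Psi^j_{\mathcal B}(y^j):=\min_\zeta\Big\{\Phi^j_{\mathcal B^j}\Big(y^j+\sum_i\zeta_iB_i^j\Big)+\|\zeta\|^2\Big\}.$$
This convex function lies between $\lambda_1-\frac14$ and $\lambda_1+D$. Fixing an optimal $\zeta$ gives a differentiable majorant that touches it at $y^j$. It is therefore differentiable, with the same gradient $\rho^j$ as this majorant. The gradient lies in $K$, because $\Psi^j_{\mathcal B}-\lambda_1$ is bounded.

Let $\mathcal B+B$ be admissible, let $|\xi|\le\frac12$, and put $\beta_j:=\langle\rho^j,B^j\rangle\in[-1,1]$. Give the new coordinate of $\zeta$ the value $-\beta_j/2$. Then (4) yields
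$$\Psi^j_{\mathcal B+B}(y^j+\xi B^j)-\Psi^j_{\mathcal B}(y^j)\le\xi\beta_j-\beta_j^2/4\le\ln(1+\xi\beta_j).$$
The last step uses $z-z^2\le\ln(1+z)$ for $|z|\le\frac12$, as in [CMS07]. Consequently $\Psi_{\mathcal B}(y):=\ln\sum_j\exp\Psi^j_{\mathcal B}(y^j)$ satisfies
$$\Psi_{\mathcal B+B}(y+\xi B)-\Psi_{\mathcal B}(y)\le\ln\big(1+\xi\langle\Psi_{\mathcal B}'(y),B\rangle\big)\le\xi\langle\Psi_{\mathcal B}'(y),B\rangle.$$
The functions $2\Psi_{\mathcal B}(y/2)+\frac12$ form the required smoothing. ■

## 4 An upper bound on the defect

The improvement over the entropy smoothing rests on the following statement.

**Theorem 4.1** *For all integers $\nu,T\ge1$, the function $\lambda_1$ on $\mathbb S^\nu$ has a $T$-adaptive smoothing with defect $28\sqrt{T\ln(1+\nu/T)}$.*

The regularizer that we use has a fixed part and an adaptive part. The fixed part behaves like the entropy on small eigenvalues, and like the square-root regularizer of [ALO15] on large ones. The adaptive part is a matrix fidelity. Kathuria [Kat26], building on Lehner's formula [Leh99], combines a square-root regularizer with the fidelity of a covariance map in matrix discrepancy. Here the shift by the identity and the entropy term produce the dependence on $\nu/T$.

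Fix a real number $m\ge1$. For $\rho\in K\subset\mathbb S^\nu$, put
$$Z:=(I+m\rho)^{1/2},\qquad W:=Z-I,\qquad H(\rho):=\operatorname{tr}\psi(W),$$
where $\psi(w):=(1+w)\ln(1+w)-w\ln w+6w$. The identity $W^2+2W=m\rho$ gives
$$\operatorname{tr}W\le s:=\min\{m/2,\sqrt{m\nu}\}.$$
We have $\psi'(w)=6+\ln(1+1/w)$, so $\psi$ is increasing and strictly concave. Hence $H$ is strictly concave, being the trace of a strictly concave scalar function of $\rho$. Jensen's inequality gives
$$0\le H(\rho)\le\nu\psi(s/\nu)\le s\big(7+\ln(1+\nu/s)\big). \tag{6}$$
For $\rho\succ0$, let $V(\tilde\rho,\rho):=H(\rho)+\langle H'(\rho),\tilde\rho-\rho\rangle-H(\tilde\rho)$. We write $\tilde Z,\tilde W$ for the matrices attached to $\tilde\rho$.

**Proposition 4.1** *Let $\rho,\tilde\rho\in K$ with $\rho\succ0$, and let $\|B\|_\infty\le1$. Then*
$$\frac{\sqrt m}{2}\,|\langle\tilde\rho-\rho,B\rangle|\le V(\tilde\rho,\rho)+\frac12\operatorname{tr}(\tilde ZB\tilde\rho B)+\frac{s}{2m}. \tag{7}$$

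**Proof** Put $\Delta:=\tilde W-W=\tilde Z-Z$ and $\chi:=\operatorname{tr}(Z^{-1}\Delta^2)$. We first show that
$$V(\tilde\rho,\rho)\ge2\chi+\frac{\|\Delta\|_1^2}{2s}. \tag{8}$$
The derivative $\dot W$ of $W$ at $\rho$ in the direction $\tilde\rho-\rho$ solves $Z\dot W+\dot WZ=\tilde Z^2-Z^2$. Thus $\Theta:=\dot W-\Delta$ solves $Z\Theta+\Theta Z=\Delta^2$, so that
$$\Theta=\int_0^\infty e^{-\tau Z}\Delta^2e^{-\tau Z}\,d\tau\succeq0,\qquad\operatorname{tr}\Theta=\chi/2.$$
Let $S(X,Y):=\operatorname{tr}(X\ln X-X\ln Y-X+Y)$. The chain rule and $\psi'\ge6$ give
$$V(\tilde\rho,\rho)=S(\tilde W,W)-S(\tilde Z,Z)+\langle\psi'(W),\Theta\rangle\ge S(\tilde W,W)-S(\tilde Z,Z)+3\chi.$$

Let $(\tilde z_i,\tilde v_i)$ and $(z_j,v_j)$ be the eigenpairs of $\tilde Z$ and $Z$. Summing the scalar inequalities
$$\tilde z_i\ln(\tilde z_i/z_j)-\tilde z_i+z_j\le(\tilde z_i-z_j)^2/z_j$$
with weights $\langle\tilde v_i,v_j\rangle^2$ gives $S(\tilde Z,Z)\le\chi$.

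In an eigenbasis of $X\succ0$, the second derivative of $\operatorname{tr}(X\ln X)$ along $\Delta$ is
$$\sum_{i,j}\Delta_{ij}^2\,\frac{\ln x_i-\ln x_j}{x_i-x_j}\ \ge\ \sum_{i,j}\frac{2\Delta_{ij}^2}{x_i+x_j}\ \ge\ \frac{\|\Delta\|_1^2}{\operatorname{tr}X},$$
where the divided difference is $1/x_i$ if $x_i=x_j$. The last step is the Cauchy–Schwarz inequality applied to $\langle\Delta,\operatorname{sign}\Delta\rangle$. Integrating from $W$ to $\tilde W$ gives Pinsker's inequality $S(\tilde W,W)\ge\|\Delta\|_1^2/(2s)$. This proves (8).

Now put $\alpha:=1/(2\sqrt m)$. Since $m(\tilde\rho-\rho)=\tilde W\Delta+\Delta\tilde W-\Delta^2+2\Delta$, the left side of (7) is at most
$$2\alpha|\operatorname{tr}(\Delta B\tilde W)|+\alpha\operatorname{tr}\Delta^2+2\alpha\|\Delta\|_1. \tag{9}$$
Factor $\Delta B\tilde W=(\Delta Z^{-1/2})(Z^{1/2}B\tilde W)$ and use $\tilde W^2\preceq m\tilde\rho$. The first term of (9) is then at most $\chi+\frac14\operatorname{tr}(ZB\tilde\rho B)$. Moreover,
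$$2\tilde Z+\Delta Z^{-1}\Delta-Z=\tilde ZZ^{-1}\tilde Z\succeq0\qquad\text{and}\qquad0\preceq B\tilde\rho B\preceq I.$$
So the first term is at most $\frac54\chi+\frac12\operatorname{tr}(\tilde ZB\tilde\rho B)$. The second is at most $\alpha\sqrt{1+m}\,\chi\le\frac34\chi$. The third is at most $\|\Delta\|_1^2/(2s)+s/(2m)$. Adding these bounds and using (8) proves (7). ■

We next construct a function whose decrease absorbs the middle term of (7). For an admissible $\mathcal B$ and $\rho\in K$, let $\Sigma:=\sum_iB_i\rho B_i$. Admissibility gives $\sum_i(v^\top B_iw)^2\le1$ for all unit vectors $v,w$. Hence $0\preceq\Sigma\preceq I$, and $\operatorname{tr}\Sigma\le\min\{T,\nu\}$. Put $\Gamma:=I-\Sigma/2$ and
$$G_{\mathcal B}(\rho):=\min_{Y\succ0}\big\{\operatorname{tr}\big((I+m\rho)Y^{-1}\big)+\operatorname{tr}(\Gamma Y)\big\}-2\nu.$$

**Lemma 4.1** *The function $G_{\mathcal B}$ is continuous and concave on $K$, and $-\min\{T,\nu\}\le G_{\mathcal B}\le2s$. If $\mathcal B+B$ is admissible, then*
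$$G_{\mathcal B+B}(\rho)\le G_{\mathcal B}(\rho)-\tfrac12\operatorname{tr}(ZB\rho B).$$

**Proof** The function is a minimum of affine functions of $\rho$, so it is concave. The expression minimized is convex in $Y$, and it is stationary at $Y_*:=Z(Z\Gamma Z)^{-1/2}Z$. Thus $G_{\mathcal B}(\rho)=2\operatorname{tr}(Z\Gamma Z)^{1/2}-2\nu$, which is continuous.

Since $Z\Gamma Z\preceq Z^2$, operator monotonicity of the square root gives $G_{\mathcal B}(\rho)\le2\operatorname{tr}W$ and $Y_*\succeq Z$. Dropping $m\rho$ from the definition gives
$$G_{\mathcal B}(\rho)\ge2\operatorname{tr}\Gamma^{1/2}-2\nu\ge2\operatorname{tr}\Gamma-2\nu=-\operatorname{tr}\Sigma.$$
For the last claim, use $Y_*$ as a trial point in the definition of $G_{\mathcal B+B}(\rho)$, together with $Y_*\succeq Z$. ■

**Proof of Theorem 4.1** Let $\kappa:=2/\sqrt m$, and define
$$H_{\mathcal B}:=H+G_{\mathcal B}+\min\{T,\nu\}+(T-|\mathcal B|)\frac{s}{2m},\qquad\Phi_{\mathcal B}(y):=\max_{\rho\in K}\big\{\langle y,\rho\rangle+\kappa H_{\mathcal B}(\rho)\big\}.$$
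By strict concavity, the maximizer $\rho$ is unique. So $\Phi_{\mathcal B}$ is convex and differentiable, with gradient $\rho$. We have $\rho\succ0$: moving a singular point towards $I/\nu$ increases $H$ with infinite slope, while the slope of the other terms is bounded below by concavity.

For $\tilde\rho\in K$, the optimality of $\rho$ and the concavity of $G_{\mathcal B}$ give
$$\langle y+\kappa H'(\rho),\tilde\rho-\rho\rangle+\kappa\big(G_{\mathcal B}(\tilde\rho)-G_{\mathcal B}(\rho)\big)\le0.$$
Equivalently, $\langle y,\tilde\rho\rangle+\kappa H_{\mathcal B}(\tilde\rho)\le\Phi_{\mathcal B}(y)-\kappa V(\tilde\rho,\rho)$. By Proposition 4.1 and Lemma 4.1, for $|\xi|\le1$,
$$\xi\langle\tilde\rho-\rho,B\rangle\le\kappa V(\tilde\rho,\rho)+\kappa H_{\mathcal B}(\tilde\rho)-\kappa H_{\mathcal B+B}(\tilde\rho).$$
Adding the last two inequalities and maximizing over $\tilde\rho$ proves (4).

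By (6) and Lemma 4.1, we have $H_{\mathcal B}\ge0$, and the defect is at most
$$D:=\frac2{\sqrt m}\Big(9s+s\ln\Big(1+\frac\nu s\Big)+\min\{T,\nu\}+\frac{Ts}{2m}\Big).$$
This expression increases with $s$. Put $h:=\ln(1+\nu/T)$, and distinguish three cases.

- If $\nu\le T$, take $m=T$. From $s\le\sqrt{T\nu}$ and $s\ln(1+\nu/s)\le\nu$, we get $D\le23\sqrt\nu$. This is at most $28\sqrt{Th}$, because $Th\ge\nu\ln2$.
- If $\nu>T$ and $h\le T$, take $m=T/h$ and use $s\le m/2$. Here $h\ge\ln2$, so $\ln(1+2\nu/m)\le h+\ln(2h)\le2h$. Thus $D\le2\sqrt{Th}\,\big(\frac94+\frac9{2h}\big)\le18\sqrt{Th}$.
- If $h>T$, use instead Lemma 3.2, whose defect is at most $3T\le3\sqrt{Th}$. ■

**Theorem 4.2** *For every Euclidean Jordan algebra and every $T\ge1$, a deterministic method with at most $T$ calls solves (1) with error at most*
$$C\,LR\,\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt\ell}T+\frac{\ln p}{T^{3/2}}\Big\},$$
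*where $p$ is the number of simple ideals and $\ell$ is defined by (2).*

**Proof** On the $j$th simple ideal, compose the smoothing of Theorem 4.1 with the map of Lemma 3.1. The family $\Phi_{\pi\mathcal B}\circ\pi$ has defect at most $56\sqrt{T\ln(1+N_j/(r_jT))}$. Taking the better of this and Lemma 3.2, we get a defect of at most $56\sqrt{T\ell}$.

Lemmas 3.2 and 3.3 then give the defect $\min\{3T,\,112\sqrt{T\ell}+2\ln p+\frac12\}$ on $\mathcal J$. Since $T\ell\ge T\ln(1+1/T)\ge\ln2$, Theorem 2.1 gives the result. ■

## 5 A matching lower bound

**Theorem 5.1** *Let $\mathcal J$ be simple, let $1\le T\le(N-r)/4$ and $n\ge2T+2$, and take $Q=\{\|x\|\le R\}$ and $b=0$. For every deterministic method with at most $T$ calls, there is an instance of (1) on which its error is at least*
$$c\,LR\,\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt\ell}{T}\Big\}.$$

We assume $L=R=1$. A *rule* receives $u_1,\dots,u_T\in\mathcal J$ one at a time, and answers $u_t$ with an element $g_t$ orthogonal to $u_1,\dots,u_t$. Our first lemma adapts Nemirovski's resisting oracle [Nem92].

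**Lemma 5.1** *Let $0<\delta\le1\le\Lambda$. Suppose that the answers of some rule always satisfy:*

1. *$\big\|\sum_{t=1}^T(\xi_t-\xi_{t+1})g_t\big\|_\infty\le\Lambda\|\xi\|$ for all $\xi\in\mathbb R^{T+1}$;*
2. *there is $\rho\in K$ with $\langle\rho,g_t\rangle=-\delta$ for $t=1,\dots,T$.*

*Then, with $n,Q,b$ as in Theorem 5.1, every deterministic method with $T$ calls has error at least $\delta/(2\Lambda\sqrt{T+1})$ on some instance.*

**Proof** Let $(x_t,u_t)$ be the calls and $x_{T+1}$ the output. Put $g_0:=-\delta e$, $g_{T+1}:=0$ and $B_t:=g_t-g_{t-1}$. Once $x_t$ is known, choose a unit vector $w_t$ orthogonal to $x_1,\dots,x_t,w_1,\dots,w_{t-1}$. Define
$$Ax:=\frac1{2\Lambda}\sum_{t=1}^{T+1}\langle w_t,x\rangle B_t.$$
For $i>t$ we have $w_i\perp x_t$ and $B_i\perp u_t$. The reply to call $t$ therefore involves only terms that are already chosen, and the construction is consistent. The identity
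$$\sum_{t=1}^{T+1}\xi_tB_t=-\xi_1g_0+\sum_{t=1}^T(\xi_t-\xi_{t+1})g_t \tag{10}$$
shows that $\|Ax\|_\infty\le\|x\|$.

The element $\rho$ is orthogonal to $B_1,\dots,B_T$, and $w_{T+1}\perp x_{T+1}$. Hence $f(x_{T+1})\ge\langle\rho,Ax_{T+1}\rangle=0$. On the other hand $\sum_tB_t=\delta e$, so $f$ takes the value $-\delta/(2\Lambda\sqrt{T+1})$ at $-\sum_tw_t/\sqrt{T+1}$. ■

**Lemma 5.2** *Let $e_0$ be an idempotent of trace $k$ with $\dim\mathcal J_{1/2}(e_0)\ge2T$. There is a rule whose answers are orthonormal and have the following property. For every $y\in\mathbb R^T$ and $\tau\ge2\sqrt k\,\|y\|$, some $\sigma\in\mathcal K_{\mathcal J}$ of trace $\tau$ satisfies $\langle\sigma,g_t\rangle=y_t$ for all $t$.*

**Proof** Choose a unit vector $g_t\in\mathcal J_{1/2}(e_0)$ orthogonal to $u_1,\dots,u_t,g_1,\dots,g_{t-1}$. Put $g:=\sum_ty_tg_t$. Its absolute value $|g|$ is a polynomial in $g^2$ without constant term, so it is orthogonal to $\mathcal J_{1/2}(e_0)$. For $i\ge1$, we have $\langle e_0,g^{2i}\rangle=\langle e_0g,g^{2i-1}\rangle=\frac12\operatorname{tr}g^{2i}$. Hence
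$$\operatorname{tr}|g|=2\langle e_0,|g|\rangle\le2\sqrt k\,\|y\|.$$
Take $\sigma:=|g|+g+(\tau-\operatorname{tr}|g|)\,e/r$. ■

This rule suffices when $r=\mathcal O(T)$. To obtain the logarithm, we work through a nested sequence of subspaces, losing only a constant factor of dimension at each level. We use two standard facts.

**(F1)** There is an absolute constant $C_0\ge1$ such that, for $k\ge C_0d$, the space $\mathbb S^k$ has a $d$-dimensional subspace on which $\|G\|_\infty\le C_0\|G\|/\sqrt k$. This is the Dvoretzky–Milman theorem [FLM77] for the spectral norm, whose mean on the unit sphere of $\mathbb S^k$ has order $k^{-1/2}$.

**(F2)** For a standard Gaussian vector $\gamma$ and a symmetric matrix $Y$, the variable $\gamma^\top Y\gamma$ has mean $\operatorname{tr}Y$ and variance $2\|Y\|^2$. It deviates from its mean by more than $\tau$ with probability at most $2\exp(-c\min\{\tau^2/\|Y\|^2,\tau/\|Y\|_\infty\})$ [Ver18, Theorem 6.2.1].

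**Lemma 5.3** *The following holds for every integer $\theta$ larger than an absolute constant. Let $t<k$, and let $G_0=I,G_1,\dots,G_t\in\mathbb S^{\theta k}$ have spectral norm at most $1$. Let $0\preceq\rho\preceq\frac2{\theta k}I$. Then some $M\in\mathbb R^{\theta k\times k}$ satisfies*
$$\|M^\top XM-\langle\rho,X\rangle I\|_\infty\le\tfrac14\|X\|_\infty\quad\text{for all }X\in\operatorname{span}\{G_0,\dots,G_t\}, \tag{11}$$
$$\sum_{i=0}^t\big\langle MM^\top/k-\rho,\;G_i\big\rangle^2\le\frac{16}{\theta k}. \tag{12}$$

**Proof** Let $M:=\rho^{1/2}\Xi$, where $\Xi$ has independent standard Gaussian entries. If $\|X\|_\infty\le1$, then $Y:=\rho^{1/2}X\rho^{1/2}$ satisfies $\|Y\|_\infty\le2/(\theta k)$ and $\|Y\|^2\le4/(\theta k)$. For a unit vector $v$, (F2) shows that $v^\top M^\top XMv$ is within $1/16$ of $\langle\rho,X\rangle$, except with probability $2e^{-c\theta k}$.

Take a $\frac14$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points, and a $\frac12$-net of the spectral unit ball of the span with at most $5^k$ points. Passing from each net to the whole set costs a factor $2$. So (11) fails with probability at most $2\cdot45^ke^{-c\theta k}$, which is less than $\frac12$ for large $\theta$.

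By (F2), each term of (12) has expectation at most $8/(\theta k^2)$. By Markov's inequality, (12) fails with probability at most $\frac12$. ■

Fix such an integer $\theta\ge\max\{25,4C_0\}$.

**Proposition 5.1** *Let $J$ be an integer with $1\le J\le T$ and $r\ge2\theta^JT$. On $\mathbb S^r$, there is a rule satisfying the hypotheses of Lemma 5.1 with $\Lambda=29$ and $\delta\ge c\sqrt{J/T}$.*

**Proof** Split $\{1,\dots,T\}$ into consecutive nonempty intervals $I_1,\dots,I_J$ of length at most $m:=\lceil T/J\rceil$. Put
$$t_j:=\max I_j,\qquad k_j:=\theta^{J-j+1}T,\qquad\beta:=\frac1{2C_0^2\sqrt m}.$$
The answers are block diagonal: $g_t=G_t\oplus g_t'$, with $G_t\in\mathbb S^{k_1}$ and $g'_t\in\mathbb S^{r-k_1}$. Each block is chosen orthogonal to the corresponding blocks of $u_1,\dots,u_t$. Since $r-k_1\ge2T+1$, we may take $g'_t$ from Lemma 5.2 with an idempotent of trace one.

*Construction of the $G_t$.* At the start of level $j$, we have a subspace $V_j\subseteq\mathbb R^{k_1}$ of dimension $k_j$, with orthogonal projector $P_j$, and a matrix $\sigma_j$ such that
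$$\frac{1}{2k_j}P_j\preceq\sigma_j\preceq\frac3{2k_j}P_j. \tag{13}$$
Initially $V_1=\mathbb R^{k_1}$ and $\sigma_1=I/k_1$.

Use (F1) to choose a subspace of dimension $2T+2$ of the symmetric matrices supported on $V_j$. For $t\in I_j$, choose $G_t$ in this subspace with $\|G_t\|=\sqrt{k_j}/C_0$. We require it to be orthogonal to $I$, to $\sigma_j$, to $G_1,\dots,G_{t-1}$, and to the first blocks of $u_1,\dots,u_t$. These are at most $2T+1$ linear conditions. For all real numbers $\zeta_t$, we then have
$$\Big\|\sum_{t\in I_j}\zeta_tG_t\Big\|_\infty\le\Big(\sum_{t\in I_j}\zeta_t^2\Big)^{1/2}. \tag{14}$$
At the end of the level, put
$$\rho_j:=\sigma_j-\frac{\beta C_0^2}{k_j}\sum_{t\in I_j}G_t.$$
By (13) and (14), $0\preceq\rho_j\preceq2P_j/k_j$. We have $\langle\rho_j,G_t\rangle=-\beta$ for $t\in I_j$. Also, $\rho_j$ and $\sigma_j$ have the same trace, and the same scalar products with the $G_t$ of earlier levels.

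Define the error vector
$$\varepsilon_j:=\big(\operatorname{tr}\rho_j-1,\ \langle\rho_j,G_1\rangle+\beta,\ \dots,\ \langle\rho_j,G_{t_j}\rangle+\beta\big).$$
We maintain the bound
$$\|\varepsilon_j\|\le\sum_{i<j}\frac4{\sqrt{k_i}}\le\frac1{4\sqrt T}. \tag{15}$$
Its second inequality follows from $\theta\ge25$, and $\varepsilon_1=0$.

If $j<J$, apply Lemma 5.3 in $V_j$ to $\rho_j$ and to the matrices $P_jG_tP_j$ with $t\le t_j$, taking $k=k_{j+1}$. Inequality (11) for the identity of $V_j$, together with (15), gives $\frac12I\preceq M^\top M\preceq\frac32I$. Let $V_{j+1}\subset V_j$ be the range of $M$, and let $\sigma_{j+1}:=MM^\top/k_{j+1}$. Then (13) holds at level $j+1$, and (12) gives (15) at that level. Finally, (11) and $M^\top M\succeq\frac12I$ imply
$$\|P_{j+1}XP_{j+1}\|_\infty\le2|\langle\rho_j,X\rangle|+\tfrac12\|P_jXP_j\|_\infty \tag{16}$$
for every $X\in\operatorname{span}\{I,G_1,\dots,G_{t_j}\}$.

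*Condition 1.* Let $\|\xi\|=1$ and $\zeta_t:=\xi_t-\xi_{t+1}$, so that $\|\zeta\|\le2$. Put
$$X_j:=\beta\xi_1I+\sum_{t\le t_j}\zeta_tG_t,\qquad\alpha_j:=\langle\rho_j,X_j\rangle,\qquad\eta_j:=\|P_jX_jP_j\|_\infty.$$
The sum of the $\zeta_t$ telescopes, so (15) gives $|\alpha_j-\beta\xi_{t_j+1}|\le3/(4\sqrt T)$. As $J\le T$, we get $\|\alpha\|\le2$. By (14) and (16),
$$\eta_1\le1+\|\zeta_{I_1}\|,\qquad\eta_{j+1}\le\tfrac12\eta_j+2|\alpha_j|+\|\zeta_{I_{j+1}}\|.$$
Thus $\|\eta\|\le\frac12\|\eta\|+7$, that is, $\|\eta\|\le14$.

Let $P_{J+1}:=0$ and $\Pi_j:=P_j-P_{j+1}$. Since $X_J-X_j$ is supported on $V_{j+1}$,
$$X_J=\sum_j\Pi_jX_jP_j+\Big(\sum_j\Pi_jX_jP_{j+1}\Big)^{\!\top}.$$
In each sum, the terms have mutually orthogonal ranges, and the $j$th term has operator norm at most $\eta_j$. Hence $\|X_J\|_\infty\le2\|\eta\|\le28$, and $\|\sum_t\zeta_tG_t\|_\infty\le29$. The second block satisfies $\|\sum_t\zeta_tg_t'\|_\infty\le\|\zeta\|\le2$.

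*Condition 2.* Put $y_t:=-\beta-\langle\rho_J,G_t\rangle$. By (15), $\|y\|\le\frac14$ and $2-\operatorname{tr}\rho_J\ge\frac34$. Lemma 5.2 gives $\sigma\succeq0$ of trace $2-\operatorname{tr}\rho_J$ with $\langle\sigma,g'_t\rangle=y_t$. Then $\rho:=\frac12(\rho_J\oplus\sigma)$ lies in $K$, and $\langle\rho,g_t\rangle=-\beta/2$ for all $t$. So we may take $\delta:=\beta/2\ge c\sqrt{J/T}$. ■

**Proof of Theorem 5.1** The hypothesis on $T$ forces $r\ge2$. Suppose first that $r<2\theta T$, and let
$$k:=\min\{\lfloor r/2\rfloor,\lceil4T/(ar)\rceil\}.$$
If $k=\lfloor r/2\rfloor$, then $ak(r-k)\ge(N-r)/2\ge2T$. Otherwise $ak(r-k)\ge akr/2\ge2T$. The rule of Lemma 5.2 therefore exists, and it satisfies Lemma 5.1 with $\Lambda=2$ and $\delta=1/(2\sqrt{kT})$. Since $k\le1+4T/(ar)$ and $ar\ge N/r$, the error is at least
$$\frac cT\sqrt{\min\{1,N/(rT)\}}.$$
We always have $\ell\le N/(rT)$. In the present case we also have $\ell\le C$, because either $r\le3$ or $N/r\le2r<4\theta T$. This proves the claim.

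Suppose now that $r\ge2\theta T$. Then $\mathcal J$ is an algebra of Hermitian matrices. It contains $\mathbb S^r$, with the same unit, trace and eigenvalues. Apply Proposition 5.1 to the orthogonal projections of the $u_t$ onto $\mathbb S^r$, with
$$J:=\min\{T,\lfloor\log_\theta(r/(2T))\rfloor\}.$$
Lemma 5.1 gives an error of at least $c\sqrt J/T$. Since $\ell\le\ln(1+2r/T)$, we have $J\ge c\min\{T,\ell\}$. ■

## 6 Sum of norms problem

Consider $f(x):=\sum_{j=1}^p\|A_jx-b_j\|$, where each $A_j\in\mathbb R^{m\times n}$ has operator norm at most a known number $L_j$. Put $M:=\sum_jL_j$. A call returns all the vectors $A_jx$ and the sum $\sum_jA_j^\top u_j$. Baes [Bae06, Section 5] obtains the error $\mathcal O(MR/T)$ on a ball.

The tools above give the optimal dependence on $m$. We include this as an illustration: the upper bound can also be derived by rescaling the Frobenius-norm result of [KOS25], and the lower bound combines the constructions of [Nem92] and [Kas77].

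**Corollary 6.1** *A deterministic method with $T$ calls minimizes $f$ over $Q$ with error at most $CMR\sqrt{\min\{m,T\}}/T^{3/2}$. If $Q$ is the ball of radius $R$, $n\ge2T+2$ and $pm\ge4T+2$, this order is optimal for deterministic methods, in the worst case over the data with a given $M$.*

**Proof** Terms with $L_j=0$ are constant and can be dropped. In the spin algebra $\mathbb R\times\mathbb R^m$, we have $\lambda_1(0,v)=\|v\|$, and the proof of Theorem 4.2 gives a smoothing with defect $C\sqrt{\min\{m,T\}}$. Averaging these smoothings over the blocks gives the same defect for $\varphi(y):=\sum_j(L_j/M)\lambda_1(y^j)$. Apply Theorem 2.1 with $y^j=(0,M(A_jx-b_j)/L_j)$ and $L=M$.

For the lower bound, let $R=1$ and use only $k:=\lceil(4T+2)/m\rceil$ blocks. By Kashin's theorem [Kas77], $\mathbb R^{km}$ has a subspace of dimension $2T+1$ on which the $1$-norm is at least $c\sqrt{km}$ times the Euclidean norm. On this subspace, $\sum_j\|y^j\|\ge c\sqrt k\,\|y\|$.

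Fix a unit vector $v$ in the subspace, and let $\delta:=(T+1)^{-1/2}$ and $b:=\delta^2v$. Repeat the construction of Lemma 5.1 without the factor $1/(2\Lambda)$. Take $g_0:=-\delta v$, and choose orthonormal answers $g_t$ in the subspace, orthogonal to $v$. By (10), we can take $L_j=3$ for $j\le k$, so that $M=3k$. The point $x^*:=\delta\sum_tw_t$ solves $Ax^*=b$, so $f^*=0$.

The coordinates $\xi_t:=\langle w_t,x^*-x_{T+1}\rangle$ satisfy $\xi_{T+1}=\delta$. By (10) and the Cauchy–Schwarz inequality,
$$\|Ax_{T+1}-b\|^2=\delta^2\xi_1^2+\sum_{t=1}^T(\xi_t-\xi_{t+1})^2\ge\frac{\delta^2}{\delta^{-2}+T}\ge\frac1{2(T+1)^2}.$$
The error is therefore at least $cM/(T\sqrt k)$, and $k\le1+6T/m$. Scaling gives the claim for all $M$ and $R$. ■
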